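# A short proof of the Shannon capacity formula for $q$-Kneser graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lavi and Sason showed that the $q$-Kneser graph $\mathsf K_q(n,k)$ has Shannon capacity ${n-1\brack k-1}_q$ for every prime power $q$ and all $n\ge 2k\ge 2$. Their proof quotes the spectrum of the graph and the Erdős–Ko–Rado theorem for vector spaces. This note proves the same theorem from elementary linear algebra. It uses neither of those results, no Möbius inversion, and no identity for Gaussian coefficients. Short proofs are also given of their two sufficient conditions for polynomials in graphs, their capacity formula for tadpole graphs, their connected examples of unattained capacity, and their inequality between products and unions.

## 1. Introduction

The Shannon capacity of a graph [1] is the exponential growth rate of the independence numbers of its strong powers. It governs error-free communication over a noisy channel, and it is known for few families of graphs. Lovász [2] determined it for the Kneser graphs. The subject of this note is the vector space analogue, the first of the results announced by Lavi and Sason [3]:
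$$
\Theta(\mathsf K_q(n,k))={n-1\brack k-1}_q,\qquad q\text{ a prime power},\quad n\ge 2k\ge2. \tag{1}
$$

The difficulty in (1) is to bound the least eigenvalue of the graph. In [3], this eigenvalue is taken from Lv and Wang [4], who derive it from Delsarte's eigenvalues of the Grassmann scheme [5] through a sequence of $q$-binomial identities. The recent shifting proof of the Erdős–Ko–Rado theorem for vector spaces [6] avoids eigenvalues, but it bounds the independence number of the graph only, and not those of its powers.

The shortest earlier route known to me is the inclusion-matrix method, used by Lovász [2] for sets and by Frankl and Wilson [7] for subspaces (see also [8]). For each $j\le k$, one counts the neighbors of a vertex through a $j$-dimensional subspace and applies Möbius inversion on the subspace lattice. This yields all the eigenvalues
$$
(-1)^j q^{k(k-j)+\binom j2}{n-k-j\brack k-j}_q,\qquad 0\le j\le k,
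$$
which are then compared to find the least.

The proof below needs none of these steps. It writes the eigenvalue equation inside a $(k+1)$-dimensional subspace, takes a difference over two points, and applies the triangle inequality. The constants that arise cancel, so they are never evaluated.

The argument has several antecedents. The closest is the reduction lemma of Vorob'ev, Mogilnykh and Valyuzhenich [9, Lemma 1], in which a two-point difference turns an eigenfunction of the Johnson graph $J(n,k)$ into one of $J(n-2,k-1)$. The matching recurrence for eigenvalues appears in [10, Proposition 3.2]. Recursive decompositions of functions on subspaces are obtained by algebraic methods in [11, 12]. Bounding an eigenvalue through the largest difference of an eigenfunction is a standard idea for Markov chains, due to M.-F. Chen (see [13, Theorem 13.1]). What is added here is a difference for subspaces that gives the sharp bound by counting alone.

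The note is organized as follows.

- Section 2 fixes the notation.
- Section 3 contains the whole proof of (1).
- Section 4, which is independent of Section 3, treats the other principal results of [3].
- Section 5 poses two questions.

## 2. Preliminaries

Graphs are finite and simple, and have at least one vertex. The independence number of $\mathsf G$ is $\alpha(\mathsf G)$.

**Definition 2.1 (Strong product and capacity).** The strong product $\mathsf G\boxtimes\mathsf H$ has vertex set $\mathsf V(\mathsf G)\times\mathsf V(\mathsf H)$. Two distinct pairs are nonadjacent exactly when their entries in some coordinate are distinct and nonadjacent. Let $\mathsf G^m$ denote the $m$th strong power, with $\mathsf G^0=\mathsf K_1$. The Shannon capacity is
$$
\Theta(\mathsf G)=\sup_{m\ge1}\alpha(\mathsf G^m)^{1/m}.
$$

A product of independent sets is independent, so the supremum is also a limit by Fekete's lemma.

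**Definition 2.2 ($q$-Kneser graphs).** The vertices of $\mathsf K_q(n,k)$ are the $k$-dimensional subspaces of $\mathbb F_q^n$, with $U$ adjacent to $W$ when $U\cap W=0$. The number of vertices is denoted by ${n\brack k}_q$. A *point* is a $1$-dimensional subspace, and a *line* is a $2$-dimensional subspace. The vertices containing a given point form a *star*, which is an independent set.

## 3. The capacity of $q$-Kneser graphs

Let $\mathsf G=\mathsf K_q(n,k)$, where $q$ is a prime power and $n\ge2k\ge2$, and let $\mathbf A$ be its adjacency matrix. The letters $U,W$ always denote vertices, and $Z,Z'$ always denote $(k+1)$-dimensional subspaces. Define the following numbers.

- $N$ is the number of vertices, and $d$ is the degree of a vertex.
- $s$ is the size of a star. Passing to the quotient by its point shows that $s={n-1\brack k-1}_q$.
- $\tau$ is the number of neighbors of a vertex $U$ that contain a given point outside $U$.
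- $t$ is the number of hyperplanes of $Z$ that contain one given point of $Z$ and avoid another.

These numbers do not depend on the choices made, since a change of basis carries any choice to any other. They are all positive; for $d$ and $\tau$ this uses $n\ge2k$. Counting the edges that leave a star gives $sd=(N-s)\tau$, that is,
$$
\frac{d+\tau}{N}=\frac{\tau}{s}. \tag{2}
$$

**Lemma 3.1.** *If $f$ is a nonconstant real function on the vertices of $\mathsf G$ and $\mathbf Af=\lambda f$, then $|\lambda|\le\tau$.*

*Proof.* Assume that $\lambda\ne0$. For a point $p\subseteq Z$, put
$$
g(p,Z)=\sum_{W:\;W\cap Z=p}f(W),\qquad c(Z)=\sum_{W:\;\dim(W\cap Z)\le1}f(W).
$$
A vertex $U\subseteq Z$ is a hyperplane of $Z$. Its neighbors are therefore the $W$ for which $W\cap Z$ is zero or a point outside $U$. Hence
$$
\lambda f(U)=c(Z)-\sum_{p\subseteq U}g(p,Z)\qquad(U\subseteq Z). \tag{3}
$$

*Step 1: choosing two points.* Any vertex can be reached from any other by exchanging basis vectors one at a time. So $f$ differs on two vertices that lie in a common $Z$. These vertices contain equally many points, so by (3), this $Z$ contains points $x,y$ with $g(x,Z)\ne g(y,Z)$. Fix $x,y$ and the line $L=x+y$. For every $Z\supseteq L$, define
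$$
D(Z)=g(x,Z)-g(y,Z),\qquad
\delta(Z)=\sum_{\substack{U\subseteq Z\\U\cap L=x}}f(U)-\sum_{\substack{U\subseteq Z\\U\cap L=y}}f(U).
$$
By the choice of $x$ and $y$, the function $D$ is not identically zero.

*Step 2: expressing $\delta$ by $D$.* Substitute (3) into $\lambda\delta(Z)$. Each of the two sums has $t$ terms, so $c(Z)$ cancels.

The term $g(p,Z)$ also cancels for each point $p\ne x,y$. Indeed, the lines $p+x$ and $p+y$ lie in equally many hyperplanes of $Z$, and the same hyperplanes, those containing $p+L$, are omitted from both sums. Only $p=x$ and $p=y$ remain, and so
$$
\lambda\,\delta(Z)=-t\,D(Z). \tag{4}
$$

*Step 3: expressing $D$ by $\delta$.* Since $L\subseteq Z$, we have $(W+L)\cap Z=(W\cap Z)+L$. Thus
$$
W\cap Z=x\iff W\cap L=x\ \text{ and }\ (W+L)\cap Z=L.
$$
Group these vertices $W$ by $Z'=W+L$. There is one group for each $Z'$ with $Z'\cap Z=L$, and it consists of the $t$ vertices $W\subseteq Z'$ with $W\cap L=x$. The same holds for $y$, so
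$$
D(Z)=\sum_{Z':\;Z'\cap Z=L}\delta(Z'). \tag{5}
$$
If we write $Z=U\oplus x$, then the vertices with $W\cap Z=x$ are exactly the $\tau$ neighbors of $U$ that contain $x$. Hence the sum in (5) has $\tau/t$ terms.

Finally, choose $Z$ to maximize $|D(Z)|$. By (4) and (5),
$$
|\lambda|\,|D(Z)|=t\,\Bigl|\sum_{Z':\;Z'\cap Z=L}D(Z')\Bigr|\le\tau\,|D(Z)|.
$$
Since $D(Z)\neq0$, the lemma follows. ∎

The remaining step is the ratio argument of Hoffman and Lovász [2], written out for completeness.

**Theorem 3.1** ([3, Section 6]). *Let $q$ be a prime power and let $n\ge2k\ge2$. Then, for every $m\ge1$,*
$$
\alpha\bigl(\mathsf K_q(n,k)^m\bigr)={n-1\brack k-1}_q^{\,m}.
$$
*In particular, $\Theta(\mathsf K_q(n,k))={n-1\brack k-1}_q$.*

*Proof.* A product of $m$ stars is an independent set of size $s^m$.

For the upper bound, note that constant functions have eigenvalue $d>0$. By Lemma 3.1, the symmetric matrix $\mathbf A+\tau\mathbf I$ is therefore positive semidefinite, and so is
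$$
\mathbf B=(\mathbf A+\tau\mathbf I)^{\otimes m}.
$$
The matrix $\mathbf B$ has diagonal entries $\tau^m$ and row sums $(d+\tau)^m$. It vanishes at every pair of distinct nonadjacent vertices of $\mathsf G^m$.

Let $\mathbf u$ be the indicator vector of an independent set $\mathcal I$ in $\mathsf G^m$, and write $\mathbf u=|\mathcal I|N^{-m}\mathbf 1+\mathbf v$ with $\mathbf v\perp\mathbf 1$. As $\mathbf 1$ is an eigenvector of $\mathbf B$, equation (2) gives
$$
\tau^m|\mathcal I|=\mathbf u^{\mathrm T}\mathbf B\mathbf u
=\Bigl(\frac{d+\tau}{N}\Bigr)^m|\mathcal I|^2+\mathbf v^{\mathrm T}\mathbf B\mathbf v
\ge\Bigl(\frac{\tau}{s}\Bigr)^m|\mathcal I|^2.
$$
Hence $|\mathcal I|\le s^m$. ∎

**Remark 3.1.** The two lemmas from which [3] deduces (1) now follow as consequences. The first is the Erdős–Ko–Rado bound for vector spaces, which is the case $m=1$. The second is the value $\vartheta(\mathsf G)=s$ of the Lovász function. For this, the bound for regular graphs in [2, Theorem 9] and Lemma 3.1 give
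$$
s\le\vartheta(\mathsf G)\le\frac{-N\lambda_{\min}}{d-\lambda_{\min}}\le\frac{N\tau}{d+\tau}=s.
$$

**Remark 3.2.** The proof remains valid with subsets, cardinalities and unions in place of subspaces, dimensions and sums. In that setting $t=1$, and one recovers Lovász's theorem for Kneser graphs with $n\ge2k$. The function $\delta$ then becomes the difference used in [9].

## 4. The capacity of polynomials in graphs and of tadpole graphs

A polynomial here is nonzero and has nonnegative integer coefficients. It is evaluated on graphs by reading sums as disjoint unions and products as strong products. Note that $\alpha$ is additive over disjoint unions.

Let $\alpha_{\mathrm f}$ denote the fractional independence number. This section uses three classical facts, all of which are also used in [3].

- **(F1)** $\alpha(\mathsf G)\le\vartheta(\mathsf G)$ and $\vartheta(\mathsf G\boxtimes\mathsf H)=\vartheta(\mathsf G)\,\vartheta(\mathsf H)$ [2].
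- **(F2)** $\alpha(\mathsf G\boxtimes\mathsf H)\le\alpha_{\mathrm f}(\mathsf G)\,\alpha(\mathsf H)$ [14].
- **(F3)** $\alpha(\mathsf C_{2j+1}^2)=j^2+\lfloor j/2\rfloor$ for the odd cycle $\mathsf C_{2j+1}$ with $j\ge2$ [14, Theorem 7.1].

### 4.1 Polynomials in graphs

The next proof expands a power into monomials, as in Schrijver's paper [15]. Used directly, this expansion removes the need for the duality theorem of [15] and for the additivity of $\vartheta$.

**Theorem 4.1** ([3, Section 3]). *Let $\mathsf G_1,\dots,\mathsf G_\ell$ be graphs with capacities $\theta_1,\dots,\theta_\ell$. Suppose that one of the following holds:*

1. *$\theta_i=\vartheta(\mathsf G_i)$ for all $i$;*
2. *$\theta_i=\alpha_{\mathrm f}(\mathsf G_i)$ for all but at most one $i$.*

*Then $\Theta(p(\mathsf G_1,\dots,\mathsf G_\ell))=p(\theta_1,\dots,\theta_\ell)$ for every polynomial $p$.*

*Proof.* Fix $0<\eta<1$. Since $\alpha(\mathsf G_i^e)^{1/e}\to\theta_i$, there is $\gamma>0$ such that $\alpha(\mathsf G_i^e)\ge\gamma(\eta\theta_i)^e$ for all $i$ and all $e\ge0$. Every monomial then satisfies
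$$
\gamma^\ell\prod_i(\eta\theta_i)^{e_i}\le\alpha\bigl(\mathsf G_1^{e_1}\boxtimes\dots\boxtimes\mathsf G_\ell^{e_\ell}\bigr)\le\prod_i\theta_i^{e_i}.
$$
In case 1, the upper bound is (F1). In case 2, remove the nonexceptional factors one at a time by (F2), and use $\alpha(\mathsf G_i^e)\le\theta_i^e$ for what remains.

Summing over the monomials of $p^m$ gives
$$
\gamma^\ell\,p(\eta\theta_1,\dots,\eta\theta_\ell)^m\le\alpha\bigl(p(\mathsf G_1,\dots,\mathsf G_\ell)^m\bigr)\le p(\theta_1,\dots,\theta_\ell)^m.
$$
Take $m$th roots, let $m\to\infty$, and then let $\eta\to1$. ∎

### 4.2 Tadpole graphs and unattained capacity

The following lemma is an instance of Shannon's adjacency-reducing maps [1].

**Lemma 4.1.** *If $u$ is the only neighbor of a vertex $v$ in a graph $\mathsf G$, then $\alpha(\mathsf G^m)=\alpha((\mathsf G-u)^m)$ for all $m\ge1$.*

*Proof.* A vertex that is distinct from and nonadjacent to $u$ is also distinct from and nonadjacent to $v$. So replacing $u$ by $v$ in all coordinates sends an independent set of $\mathsf G^m$ injectively to an independent set of $(\mathsf G-u)^m$. The reverse inequality holds because $(\mathsf G-u)^m$ is an induced subgraph of $\mathsf G^m$. ∎

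**Theorem 4.2** ([3, Section 5.3]). *Let $\mathsf G$ be obtained from a graph $\mathsf H$ by joining one of its vertices to an end of a new path on $2r$ vertices, where $r\ge1$. Then $\Theta(\mathsf G)=\Theta(\mathsf H)+r$. If $\alpha(\mathsf H)<\Theta(\mathsf H)$, then $\alpha(\mathsf G^m)<\Theta(\mathsf G)^m$ for every $m\ge1$.*

*Proof.* Let the path be $v_1,\dots,v_{2r}$, with $v_1$ joined to $\mathsf H$. Use Lemma 4.1 to delete $v_{2r-1},v_{2r-3},\dots,v_1$ in turn. This leaves $\mathsf H+r\mathsf K_1$, whose capacity is $\Theta(\mathsf H)+r$ by case 2 of Theorem 4.1 with $\ell=1$. Moreover,
$$
\alpha(\mathsf G^m)=\sum_{i=0}^m\binom mi r^{m-i}\alpha(\mathsf H^i)\le(\Theta(\mathsf H)+r)^m.
$$
If $\alpha(\mathsf H)<\Theta(\mathsf H)$, the term $i=1$ makes the inequality strict. ∎

The final comparison is the one used in [3] to reprove a theorem of Guo and Watanabe [16].

The tadpole graph $\mathrm T(a,b)$ is the cycle $\mathsf C_a$ with one vertex joined to an end of a new path on $b$ vertices, and $\mathrm T(a,0)=\mathsf C_a$.

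**Corollary 4.1** ([3, Sections 4 and 5.3]). *For $a\ge3$ and $b\ge0$,*
$$
\Theta(\mathrm T(a,b))=
\begin{cases}
\Theta(\mathsf C_a)+b/2,&\text{if $a\ge5$ is odd and $b$ is even},\\[2pt]
\lfloor a/2\rfloor+\lceil b/2\rceil,&\text{otherwise}.
\end{cases}
$$
*If $a\ge5$ is odd and $b\ge2$ is even, then no finite power attains the capacity of the connected graph $\mathrm T(a,b)$.*

*Proof.* Suppose that $b$ is odd. Applying Lemma 4.1 from the free end of the tail leaves $(b+1)/2$ isolated vertices and a path on $a-1$ vertices. Further applications reduce that path to $\lfloor a/2\rfloor$ isolated vertices, and the capacity of an edgeless graph is its order.

Suppose that $b$ is even. The capacity is $\Theta(\mathsf C_a)+b/2$, trivially for $b=0$ and by Theorem 4.2 otherwise. If $a=3$ or $a$ is even, then $\mathsf C_a$ is covered by $\lfloor a/2\rfloor=\alpha(\mathsf C_a)$ cliques. Products of cliques are cliques, so $\Theta(\mathsf C_a)=\lfloor a/2\rfloor$. If $a\ge5$ is odd, then (F3) gives $\alpha(\mathsf C_a)<\Theta(\mathsf C_a)$, and Theorem 4.2 proves the last assertion. ∎

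### 4.3 The inequality between products and unions

The saving here is small. The proof follows [3], with the pigeonhole principle in place of the asymptotics of multinomial coefficients.

**Theorem 4.3** ([3, Section 7]). *Let $\mathsf P=\mathsf G_1\boxtimes\dots\boxtimes\mathsf G_\ell$ and $\mathsf S=\mathsf G_1+\dots+\mathsf G_\ell$. Then*
$$
\Theta(\mathsf P)\le\bigl(\Theta(\mathsf S)/\ell\bigr)^\ell.
$$
*Under either hypothesis of Theorem 4.1, equality holds if and only if all the $\Theta(\mathsf G_i)$ are equal.*

*Proof.* The expansion of $\mathsf S^m$ has $\ell^m$ terms and at most $(m+1)^\ell$ exponent vectors. So some exponent vector occurs $M\ge\ell^m/(m+1)^\ell$ times. By symmetry, each of its $\ell$ cyclic shifts also occurs $M$ times, and these shifts sum to $(m,\dots,m)$. Hence $(\mathsf S^m)^\ell$ contains the disjoint union of $M^\ell$ copies of $\mathsf P^m$ as an induced subgraph, and
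$$
\alpha(\mathsf S^{m\ell})\ge M^\ell\,\alpha(\mathsf P^m).
$$
Taking $m$th roots and letting $m\to\infty$ proves the inequality. Under either hypothesis of Theorem 4.1, it becomes the AM–GM inequality for the numbers $\Theta(\mathsf G_i)$, which settles the equality case. ∎

## 5. Outlook

1. Frankl and Wilson [7] also bound families of subspaces whose pairwise intersections have at least a prescribed dimension. Can the positive semidefiniteness needed there be proved by differences, as in Lemma 3.1?
2. The proof of Lemma 3.1 uses little beyond modularity and the symmetry of the subspace lattice. Does it extend to disjointness graphs of polar spaces, where the sum of two admissible subspaces need not be admissible?
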